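# Optimal Size of Convex Relaxations of Kolmogorov–Arnold Networks Via Planar Convex Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Kolmogorov–Arnold Network (KAN) can be relaxed by replacing each univariate edge function with its convex and concave envelopes. The resulting bound depends on the network, and not only on the function it computes. By Kolmogorov's theorem, $O(d^2)$ edges represent every continuous function of $d$ variables. We determine how many edges are needed when the relaxation must also have gap at most $\epsilon$, on average over linear objectives or for any fixed fraction $p<1$ of them. The answer is $\Theta(\epsilon^{-(d-1)/2})$. For a fixed fraction of objectives and nonconvex functions of smoothness $r$, the answer is $\Theta(\epsilon^{-(d/r-1/2)})$ when $2\le r<2d$, and is at most polylogarithmic when $r\ge 2d$. The lower bounds allow any depth, arbitrary continuous edge functions and any bounds tightening. The upper bounds are attained by polynomial KANs with four layers.

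## 1 Introduction

Global optimization solvers bound a nonconvex function by decomposing it into simple operations and convexifying each one [1]. Even when every operation is convexified exactly, the final bound can be weak, and another decomposition of the same function can give a much better one. It is therefore natural to ask what the best decomposition of a given size can achieve.

Kolmogorov–Arnold Networks [2] are a natural setting for this question. A KAN with $L$ layers is a function

$$N=\Phi_L\circ\cdots\circ\Phi_1,\qquad (\Phi_K(z))_i=\sum_j\phi_{K,i,j}(z_j),$$

where the *edge functions* $\phi_{K,i,j}$ are univariate. Li, Ovalle, Poczos, Laird, Grossmann and Peña [3] compute exact envelopes of polynomial edges with a Continuous Graham Scan and assemble them into a relaxation of $N$. They report strong bounds, and prove that the optimal value is preserved for monotone generalized additive models. Since a KAN of fixed size represents every continuous function [4], one might hope that a small, well-chosen KAN also gives a nearly exact relaxation of every function.

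Existing results do not decide how large such a network must be. Baader et al. [5] and Mao et al. [6] study when relaxations of ReLU networks can be exact. Saunderson [7], extending work of Fawzi and Averkov, rules out certain exact lifts over products of low-dimensional cones, but gives no approximation rates. The counting bounds of Rothvoß [8] and of Averkov, Kaibel and Weltge [9] use constraints with finitely many parameters, whereas an edge function has infinitely many. The entropy method for superpositions [10, 11] assumes smooth components, and fails for continuous ones. On the constructive side, input convex KANs approximate convex functions [12], and $O(\epsilon^{-d/2})$ affine pieces suffice for Lipschitz convex functions [13]. Recent rates for input convex networks also go through affine pieces [14].

We determine the optimal size up to constant factors (Theorem 1). The main step shows that, inside a relaxation of accuracy $\epsilon$, an edge contributes only $O(\epsilon^{-1/2})$ bits of information, however irregular or badly scaled it is. Matching constructions show that this capacity can be used in full. The threshold $r=2d$ is the one that Vitushkin's comparison of dimension to smoothness [10] would predict for twice differentiable edges. Here no smoothness of the edges is assumed, and the convexity of the relaxation takes its place.

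Several ingredients are borrowed. Normalizing a formulation and repairing it by shrinking follows [9], and packing Macbeath regions goes back to [15]. Indexing separated cubes by one number is Kolmogorov's device [4], used to store Taylor coefficients in [16]. Dominating nonconvex terms by a quadratic is the idea of $\alpha$BB [17].

Section 2 fixes the model and states the main theorem. Section 3 proves the lower bounds, Section 4 constructs relaxations of matching size, and Section 5 concludes.

## 2 Background

### 2.1 Assumptions and Notation

Throughout, $d\ge2$ and $B=[-1,1]^d$. Edge functions are continuous on $\mathbb R$, and only those that are not identically zero count as edges. Constants written $C$ or hidden in $O,\Omega,\Theta$ depend only on $d$, $r$ and $p$. We use the following notation.

1. $U$ is the closed Euclidean unit ball, and $e_I\phi$ is the convex envelope of $\phi$ over the interval $I$.
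2. For $g:B\to\mathbb R$, we put $g^*(c)=\sup_{x\in B}\{c\cdot x-g(x)\}$. We call $c\in B$ an *objective*. Fractions and means of objectives refer to the uniform distribution on $B$.
3. Write $r=k+\beta$ with $k$ an integer and $0<\beta\le1$. Then $\|f\|_{C^r}$ is the largest of the sup norms of the partial derivatives of order at most $k$ and the $\beta$-Hölder constants of those of order $k$.
4. $\mathcal F_r=\{f:\|f\|_{C^r(B)}\le d\}$. The radius is chosen so that $|x|^2/2$ is an interior point. Members of $\mathcal F_r$ need not be convex.

### 2.2 Classical Results

- **(T1) Kolmogorov [4].** There are continuous $\psi_{q,i}$ such that every $f\in C(B)$ equals $\sum_{q=0}^{2d}g_q(\sum_i\psi_{q,i}(x_i))$ for some continuous $g_q$.
- **(T2) Hoffman [18].** The distance from $z$ to a nonempty polyhedron $\{Az\le b\}$ is at most a constant times $\|(Az-b)_+\|_\infty$. The constant depends only on $A$.
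- **(T3) John [19].** Every origin-symmetric convex body $M\subset\mathbb R^2$ satisfies $TU\subset M\subset\sqrt2\,TU$ for some linear map $T$.
- **(T4) Bronshtein [20].** For $0<\eta\le1$, the nonempty compact convex subsets of $8U\subset\mathbb R^2$ have a Hausdorff $\eta$-net of cardinality $\exp(O(\eta^{-1/2}))$.
- **(T5) Warren, Pollack and Roy [21].** Any $s$ real polynomials of degree at most $D$ in $k$ variables take at most $(CsD)^k$ sign vectors in $\{-,0,+\}^s$.
- **(T6) Jackson and Bernstein [22].** A $4$-periodic function $h$ on $\mathbb R^d$ is uniformly within $CM^{-r}\|h\|_{C^r}$ of a $4$-periodic trigonometric polynomial of degree at most $M$ in each variable. Every such polynomial $T$ satisfies $\|\partial_iT\|_\infty\le2M\|T\|_\infty$.

### 2.3 Motivation: Edges and Gaps

The relaxation of [3] propagates the intervals $I_{0,j}=[-1,1]$ and $I_{K,i}=\sum_j\phi_{K,i,j}(I_{K-1,j})$. With one variable for each edge, its constraints are $z_0=x$ and

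$$z_{K,i}\in I_{K,i},\qquad z_{K,i}=\sum_jv_{K,i,j},\qquad (z_{K-1,j},v_{K,i,j})\in\operatorname{conv}\{(u,\phi_{K,i,j}(u)):u\in I_{K-1,j}\}.\tag{1}$$

Let $\underline N(x)$ be the least output value $z_{L,1}$ allowed by (1). When a network is embedded in a larger model, linear coupling constraints act on it through their multipliers as linear terms. We therefore consider

$$\operatorname{gap}_N(c)=\min_{x\in B}\{N(x)-c\cdot x\}-\min_{x\in B}\{\underline N(x)-c\cdot x\}=\underline N^*(c)-N^*(c).$$

The supremum of this gap over $c\in\mathbb R^d$ is the uniform distance from $\underline N$ to the convex envelope of $N$.

Let $\mathcal S(f;\epsilon,p)$ be the least number of edges of a KAN $N$ such that $|N-f|\le\epsilon$ on $B$ and $\operatorname{gap}_N(c)\le\epsilon$ for at least a fraction $p$ of objectives.

**Theorem 1.** *Fix $d\ge2$ and $0<p<1$. The following hold as $\epsilon\to0$.*

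- *(a) $\sup_{f\in C(B)}\mathcal S(f;\epsilon,p)=\Theta(\epsilon^{-(d-1)/2})$. The same is true if we instead require the mean gap to be at most $\epsilon$.*
- *(b) If $2\le r<2d$, then $\sup_{f\in\mathcal F_r}\mathcal S(f;\epsilon,p)=\Theta(\epsilon^{-(d/r-1/2)})$.*
- *(c) If $r\ge2d$, then $\sup_{f\in\mathcal F_r}\mathcal S(f;\epsilon,p)=O(\log^{d+3}(1/\epsilon))$.*

*The upper bounds are attained by four-layer networks, which can be chosen either to equal $f$ on $B$ or to have polynomial edges. The lower bounds survive any valid tightening of the intervals in (1).*

### 2.4 Planar Programs

Both halves of the proof are simpler in a model without layers.

**Definition.** A *planar program* of size $S$ is a set $Q$ of vectors $z=(x,t,\dots)$ defined by $S$ constraints. Each constraint is either an addition $z_i=z_j+z_k$, or a *planar constraint* requiring $(z_i,z_j)$ to lie in a given convex subset of $\mathbb R^2$. The function $G(x)=\inf\{t:(x,t,\dots)\in Q\}$ is said to have *cost* at most $S$.

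For functions of $O(1)$ variables, the following rules are immediate. A convex univariate function of an affine form has cost $O(1)$, and hence so does a convex quadratic. A sum or maximum of $k$ functions costs their total plus $O(k)$. Positive scaling, affine substitution, restriction to a box and partial minimization each add $O(1)$.

**Lemma 2.**

- *(a) For a KAN $N$ with $S$ edges, (1) is a planar program of size $O(S+1)$ containing a point $(x,N(x),\dots)$ for each $x\in B$. This holds for any valid intervals.*
- *(b) Let $f\in C(B)$ and $\eta>0$. Let $G\le f$ be real valued on $B$ and have cost $S\ge1$. Then some four-layer KAN with $O(S)$ edges satisfies $N=f$ and $\underline N\ge G-\eta$ on $B$. Some polynomial KAN of the same shape satisfies $|N-f|\le\eta$ and $\underline N\ge G-2\eta$.*

*Proof.* Part (a) follows by splitting the sums in (1) into single additions.

For (b), let $Q$ be the program of $G$. Triangulate $B$ so that $f$ oscillates by at most $\eta/2$ on each simplex. Over each vertex $x$, choose a point of $Q$ with $t\le f(x)+\eta/2$. Affine interpolation gives a continuous map $a(x)=(x,t(x),\dots)\in Q$ with $t(x)\le f(x)+\eta$.

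Shrink each planar set to the convex hull of the finitely many pairs used at the vertices. A polygon in the $(u,v)$ plane can be written as $g_1(u)\le v\le-g_2(u)$, $g_3(u)\le0$, with convex piecewise linear $g_i$. We obtain a polyhedron between $a(B)$ and $Q$, defined by $O(S)$ inequalities $\rho_k(z)\le0$. Each $\rho_k$ is a sum of at most three univariate convex piecewise linear functions.

This polyhedron has a point over every $x\in B$. Applying (T2) with $x$ held fixed gives a single $\Lambda$ such that

$$t+\Lambda\sum_k\rho_k(z)_+\ge G(x)\qquad\text{for all }z=(x,t,\dots)\text{ with }x\in B.\tag{2}$$

The first two layers of the network copy $x$ through identity edges. They also compute $F=f(x)$ and the other coordinates of $z=a(x)$, using (T1). The third layer computes $F$, $t-\eta-F$ and the values $\rho_k(z)$. The output is

$$F+(t-\eta-F)_++\Lambda\sum_k\rho_k(z)_+,\tag{3}$$

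which equals $f(x)$.

In (1), affine edges are exact, and a convex edge $\phi$ forces $v\ge\phi(u)$. Hence the relaxed output is at least (3), evaluated at whatever values the second layer takes. This is at least $t-\eta+\Lambda\sum_k\rho_k(z)_+$, and so at least $G(x)-\eta$ by (2).

Finally, replace each non-affine edge by a polynomial within $\eta'$ of it on the $1$-neighborhood of its input interval. As $\eta'\to0$, the intervals and neuron values converge, layer by layer. An edge that was convex now forces $v\ge\phi(u)-\eta'$. The claim follows for small $\eta'$. ∎

## 3 Lower Bounds for Envelope Relaxations

We show that there are few essentially different planar programs of a given size. The argument has three components.

1. Average feasible points over all dyadic scales. This changes the objective by $O(\epsilon)$ and moves the points into the interior of every planar constraint at once.
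2. Use the room gained to replace each planar constraint by a member of a fixed family of $\exp(O(\epsilon^{-1/2}))$ sets, and then encode the linear equations.
3. Compare the number of codes with a large family of smooth functions.

### 3.1 Averaging Inside a Planar Constraint

In this section $\epsilon=4^{-J}$ for an integer $J\ge1$. The dyadic cubes of level $j$ divide $B$ into $2^{jd}$ equal parts. Let $X$ be the set of centers of the cubes of level $J$.

For a vector-valued map $a$ on $X$, let $a_j(x)$ be the mean of $a$ over the points of $X$ in the level-$j$ cube containing $x$. Define

$$\tilde a=\sum_{j=0}^Jw_ja_j,\qquad w_j=\epsilon2^j\ \ (j<J),\qquad w_J=1-\sum_{j<J}w_j\ge\tfrac12.$$

Call $a:X\to\mathbb R^k$, with $k\le2$, *normalized* if its mean is zero, $U\subset\operatorname{conv}a(X)$, and the mean of $|a|$ is at most $6$.

Every mean-zero map whose values span $\mathbb R^k$ is normalized in suitable linear coordinates. Indeed, by (T3) we can arrange that $|\theta|\le\frac12\mathbb E|\theta\cdot a|\le\sqrt2|\theta|$ for all $\theta$. Then $\max_X\theta\cdot a\ge\mathbb E(\theta\cdot a)_+\ge|\theta|$ and $\mathbb E|a|\le4\sqrt2$.

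The hull of a normalized map can still be very large. The next lemma handles this difficulty.

**Lemma 3.** *Let $a:X\to\mathbb R^2$ be normalized, and let $K=\operatorname{conv}a(X)$. Then $\tilde a(X)$ is a union of pieces, with $O(j+1)$ pieces of each type $j=0,\dots,J-1$. For a piece $A$ of type $j$, there are a point $m$ and an origin-symmetric convex body $M$ such that*

$$|m|\le C2^{jd},\qquad 2^{-j-1}U\subset M\subset C2^{jd}U,\qquad A\subset m+3M,\qquad A+\tfrac{w_j}4M\subset K.$$

*Proof.* Put $R_j=12\cdot2^{jd}$. Normalization gives $|a_j|\le R_j/2$, and hence $|\tilde a|\le R_J$. Since $a_0=0$, we have $\tilde a(X)\subset(1-\epsilon)K$, so $\tilde a(X)+\epsilon U\subset K$. The points of norm at most $R_0$ therefore form one piece of type $0$, with $m=0$ and $M=4U$.

Now fix $j<J$ and consider the points $y=\tilde a(x)$ with $R_j<|y|\le R_{j+1}$. Let $K'=K\cap2R_{j+1}U$. Let $\mathcal L$ consist of the affine functions that are nonnegative on $K$, together with the functions $z\mapsto2R_{j+1}-\theta\cdot z$ for unit vectors $\theta$. These functions define $K'$. The centered Macbeath region at $m\in K'$ is

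$$M(m)=\{z:m\pm z\in K'\}=\{z:|\ell(m+z)-\ell(m)|\le\ell(m)\text{ for all }\ell\in\mathcal L\}.$$

Associate with $y$ the points $q=(1-2^{-j})a_j(x)$ and $m=(y+q)/2$. If $\ell\ge0$ on $K$, then

$$w_j\ell(q)\le w_j\ell(a_j(x))+w_0\ell(a_0(x))\le2\ell(y).$$

The other members of $\mathcal L$ also satisfy $w_j\ell(q)\le2\ell(y)$, because $\ell(q)\le3R_{j+1}\le3\ell(y)$ and $w_j\le\frac12$. Consequently

$$\tfrac{w_j}2\,\ell(m)\le\ell(y)\le2\ell(m)\qquad(\ell\in\mathcal L).\tag{4}$$

**Claim.** Any pairwise disjoint family of the sets $m+\frac13M(m)$ associated with these points has $O(j+1)$ members.

*Proof of the claim.* Let $\varrho$ be the distance from $m$ to $\partial K'$. Since $q+2^{-j}U\subset K'$, we have $2^{-j-1}\le\varrho\le2R_{j+1}$. The body $M(m)$ contains $\varrho U$ and the vectors $\pm(y-q)/2$, which have length at least $R_j/4$. So $m+\frac13M(m)$ has area at least $\varrho R_j/18$.

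This set lies within $\frac43\varrho$ of the supporting line of $K'$ nearest to $m$, and hence within $\frac43\varrho$ of $\partial K'$. The points of $K'$ within distance $s$ of $\partial K'$ have area at most $s$ times the perimeter, and the perimeter is at most $4\pi R_{j+1}$. Thus each dyadic range of $\varrho$ admits $O(1)$ disjoint sets. There are $O(j+1)$ such ranges, which proves the claim.

Choose a maximal disjoint family. Assign each $y$ to a member $m'+\frac13M(m')$ that meets $m+\frac13M(m)$. Evaluating $\ell\in\mathcal L$ at a common point gives $\frac12\ell(m')\le\ell(m)\le2\ell(m')$. By (4),

$$\tfrac{w_j}4\,\ell(m')\le\ell(y)\le4\ell(m').$$

Therefore $y\in m'+3M(m')$ and $y+\frac{w_j}4M(m')\subset K'$. The points assigned to $m'$ form the required piece. ∎

### 3.2 Encoding a Planar Program

**Lemma 4.** *For each $k\le2$ there is a family of $\exp(O(\epsilon^{-1/2}))$ subsets of $\mathbb R^k$ with the following property. For every normalized $a:X\to\mathbb R^k$, some member $P$ satisfies $\tilde a(X)\subset P\subset\operatorname{conv}a(X)$.*

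*Proof.* Write $K=\operatorname{conv}a(X)$. The case $k=0$ is trivial. For $k=1$, we have $\tilde a(X)\subset(1-\epsilon)K$, so we round the endpoints of $K$ inward to multiples of $\epsilon$. This leaves $\epsilon^{-O(1)}$ choices.

For $k=2$, take a piece $A$ of type $j$ from Lemma 3. Choose $T_0$ with $T_0U\subset M\subset\sqrt2\,T_0U$. Round the entries of $0.9\,T_0$ and of $m$ to the nearest multiples of $2^{-j}/100$, obtaining $T$ and $b$. Since $2^{-j-1}U\subset M$, we have $\|T_0^{-1}T-0.9I\|\le0.03$ and $m-b\in M$. Hence $TU\subset M\subset2TU$, and

$$A\subset b+8TU,\qquad \operatorname{conv}A+\tfrac{w_j}4TU\subset K.$$

There are $2^{O(j+1)}$ possible pairs $(b,T)$.

In the affine frame $(b,T)$, approximate $\operatorname{conv}A$ by a member of a $(w_j/8)$-net from (T4), and enlarge that member by $w_j/8$. The resulting set lies between $A$ and $K$. Let $P$ be the union of these sets over all pieces. The logarithm of the number of possible unions is at most

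$$C\sum_{j<J}(j+1)\Big(j+1+(\epsilon2^j)^{-1/2}\Big)=O(\epsilon^{-1/2}).\qquad∎$$

Normalization can make the coefficients of the linear equations arbitrarily large or small, so we cannot round them. We round the projector onto their solution space instead.

**Lemma 5.** *Let $A(\theta)$ be a matrix with at most $n$ rows and columns, whose entries are linear in $\theta\in\mathbb R^n$. Let $\Pi(\theta)$ be the orthogonal projector onto its kernel. For $0<\kappa<1$, the entrywise floor $\lfloor\Pi(\theta)/\kappa\rfloor$ takes at most $(2n/\kappa)^{O(n)}$ values.*

*Proof.* There are at most $2^n$ choices of a set of rows forming a basis of the row space. Fix one, and let $A'$ be the corresponding submatrix. Then $\Pi=I-A'^\top(A'A'^\top)^{-1}A'$. Its entries lie in $[-1,1]$ and have the form $P_{ij}/D$, where $D=\det(A'A'^\top)>0$ and all polynomials have degree at most $2n$. The floors are determined by the signs of $P_{ij}-s\kappa D$ for integers $|s|\le1+1/\kappa$. Apply (T5). ∎

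Call a pair $(f,Q)$ *admissible* if:

- $f\in C^2(B)$, $|f|\le d$ and $\nabla^2f\preceq2I$;
- $Q$ is a planar program of size at most $S$ that contains, for each $x\in X$, a point $(x,t,\dots)$ with $|t-f(x)|\le\epsilon$.

**Theorem 6.** *The admissible pairs can be divided into $\exp\big(O(S(\epsilon^{-1/2}+\log S))\big)$ classes with the following property. If $(f_1,Q_1)$ and $(f_2,Q_2)$ are in the same class, $y\in B$, and $c=\nabla f_1(y)\in B$, then*

$$\inf_{Q_2}\{t-c\cdot x\}\le f_1(y)-c\cdot y+C_1\epsilon,$$

*where $C_1$ depends only on $d$.*

*Proof.* **The code.** Discard unused auxiliary variables, so that $O(S)$ remain. Let $a(x)\in Q$ be the points given by admissibility, and let $\bar a=(0,\bar t,\dots)$ be their mean. Introduce coordinates $\zeta_i=(z_i-\bar a_i)/\lambda_i$. Take $\lambda_i=1$ for the variables $x$ and $t$. For the others, take $\lambda_i>0$ large enough that $|\zeta_i|\le1$ on $a(X)$.

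For each planar constraint $e$, on variables $z_i,z_j$, write

$$(a_i(x)-\bar a_i,\ a_j(x)-\bar a_j)=T_eb_e(x),$$

where $T_e$ is linear and $b_e:X\to\mathbb R^{k_e}$ is normalized. Put $K_e=\operatorname{conv}b_e(X)$.

Let $V$ be the space of vectors $(\zeta,(v_e)_e)$ satisfying $\lambda_i\zeta_i=\lambda_j\zeta_j+\lambda_k\zeta_k$ for each addition, and $(\lambda_i\zeta_i,\lambda_j\zeta_j)=T_ev_e$ for each planar constraint. By convexity,

$$(\zeta,v)\in V\ \text{ and }\ v_e\in K_e\text{ for all }e\quad\Longrightarrow\quad(\bar a_i+\lambda_i\zeta_i)_i\in Q.\tag{5}$$

Each $a(x)$ corresponds to a vector $b(x)\in V$ of norm $O(S2^{Jd})$, whose $v_e$ block is $b_e(x)$.

The code of $(f,Q)$ records:

- the type and variables of every constraint, and the numbers $k_e$;
- the integer $\lfloor\bar t/\epsilon\rfloor$;
- for each $e$, a set $P_e$ from Lemma 4 with $\tilde b_e(X)\subset P_e\subset K_e$;
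- the matrix $\lfloor\Pi/\kappa\rfloor$, where $\Pi$ projects onto $V$ and $\kappa=\epsilon/(CS^22^{Jd})$ with $C$ large.

The equations of $V$ are linear in the $O(S)$ numbers $\lambda_i$ and entries of the $T_e$. Lemmas 4 and 5 therefore give the stated number of codes.

**Averaging changes the objective little.** Take two pairs with the same code, and let $a,b$ belong to the first. Let $x\in X$ be the center of a level-$J$ cube containing $y$. If $x'\in X$ is in the level-$j$ cube of $x$, then $|x'-y|^2\le4d\,4^{-j}$. Since $c=\nabla f_1(y)$ and $\nabla^2f_1\preceq2I$, the objective at $a(x')$ is at most $f_1(y)-c\cdot y+\epsilon+4d\,4^{-j}$. As $\sum_jw_j4^{-j}\le3\epsilon$, the objective at $\tilde a(x)$ is at most $f_1(y)-c\cdot y+O(\epsilon)$.

**Transfer to the second program.** The vector $\tilde b(x)$ lies in $V^{(1)}$, and its blocks lie in $P_e\subset K_e^{(2)}$. The two projectors differ by at most $\kappa$ in each entry, so $|\Pi^{(2)}\tilde b(x)-\tilde b(x)|\le\epsilon$. Hence the vector $(1-\epsilon)\Pi^{(2)}\tilde b(x)\in V^{(2)}$ has its blocks in

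$$(1-\epsilon)K_e^{(2)}+\epsilon U\subset K_e^{(2)}.$$

By (5), it defines a point of $Q_2$. The variables $x,t$ were not rescaled and are bounded on $a(X)$, and the two values of $\bar t$ differ by at most $\epsilon$. So the $(x,t)$ coordinates of this point are within $O(\epsilon)$ of those of $\tilde a(x)$. ∎

### 3.3 Functions That Are Hard to Relax

**Theorem 7.** *Let $2\le r<2d$ and $0<p\le1$. For all small $\epsilon$, some infinitely differentiable $f\in\mathcal F_r$ with $\nabla^2f\succeq\frac12I$ has $\mathcal S(f;\epsilon,p)=\Omega(\epsilon^{-(d/r-1/2)})$.*

*Proof.* Increasing $\epsilon$ by a factor of at most $4$, we may assume $\epsilon=4^{-J}$. Divide $B$ into $n^d$ equal cells. In cell $\nu$, place a smooth bump $\chi_\nu$ that equals $1$ on a concentric cube of relative volume $1-p/2$, called its *plateau*. All bumps are rescaled copies of one function.

Put $H=\lceil4/p\rceil$ and $h=(C_1+3)\epsilon$. For $\sigma\in\{1,\dots,H\}^{n^d}$, define

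$$f_\sigma(x)=\tfrac12|x|^2-h\sum_\nu\sigma_\nu\chi_\nu(x).$$

The perturbation has $C^r$ norm $O(\epsilon n^r)$. Choose $n=\Theta(\epsilon^{-1/r})$ so that this norm is at most $1/(2d)$. Then $f_\sigma\in\mathcal F_r$ and $\frac12I\preceq\nabla^2f_\sigma\preceq2I$.

Suppose every $f_\sigma$ has a network meeting the requirements with at most $S$ edges, and let $Q_\sigma$ be its relaxation. By Lemma 2(a), the pairs $(f_\sigma,Q_\sigma)$ are admissible with size $O(S)$. Say that $\nu$ is *certified* for $\sigma$ if its plateau contains an objective $c$ with gap at most $\epsilon$. At least $pn^d/2$ cells are certified.

For such a $c$, we have $\nabla f_{\sigma'}(c)=c$ for every $\sigma'$. In particular, $c$ minimizes $f_\sigma(x)-c\cdot x$. If $\sigma'$ is in the class of $\sigma$, Theorem 6 gives

$$f_\sigma(c)-|c|^2-2\epsilon\le\inf_{Q_\sigma}\{t-c\cdot x\}\le f_{\sigma'}(c)-|c|^2+C_1\epsilon.$$

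Thus $h(\sigma'_\nu-\sigma_\nu)\le(C_1+2)\epsilon$, which forces $\sigma'_\nu\le\sigma_\nu$.

Every $\sigma$ therefore agrees with the coordinatewise maximum of its class in at least $pn^d/2$ places. A uniformly random $\sigma$ agrees with a fixed vector in each place independently, with probability at most $p/4$. By Hoeffding's inequality, a class contains at most a fraction $\exp(-p^2n^d/8)$ of all $\sigma$. Counting classes gives

$$n^d=O\big(S(\epsilon^{-1/2}+\log S)\big).$$

Either $S\ge n^d$, or $\log S=O(\epsilon^{-1/2})$. In both cases $S=\Omega(n^d\epsilon^{1/2})$. ∎

**Remark.** The proof uses only that the relaxation is a planar program. It therefore also applies to factorable relaxations built from arbitrary univariate envelopes, McCormick inequalities and valid linear cuts, if a cut is charged by its number of nonzero coefficients.

By (T1) and the Weierstrass theorem, each hard function is a uniform limit of polynomial KANs with widths $(d,2d+1,1)$. So even networks of this fixed shape may need $\Omega(\epsilon^{-(d-1)/2})$ edges to be rewritten with a strong relaxation.

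## 4 Convex Relaxations of Optimal Size

By Lemma 2(b), it suffices to construct a function $G\le f$ of small cost with $G^*-f^*$ small. The resulting network has gap at most $G^*-f^*+3\eta$, and $\eta$ is arbitrary.

### 4.1 Continuous Functions

Divide the set of objectives into cubes $D$ of side $\rho$, where $2/\rho$ is an integer. Let $c_D$ be the center of $D$, and let $\ell_D$ be an affine function supporting $f^*$ at $c_D$. Put

$$\Delta_D=\sum_{i=1}^d\big[f^*(c_D+d\rho e_i)+f^*(c_D-d\rho e_i)-2f^*(c_D)\big].$$

A *minimizer for $c$* is a minimizer of $f(x)-c\cdot x$ over $B$.

**Lemma 8.** *For every $f\in C(B)$, the mean of $\Delta_D$ over the cubes is at most $d^3\rho^2$. On $D$ we have $0\le f^*-\ell_D\le\Delta_D$. Any two minimizers for objectives in $D$ are within $4\Delta_D/\rho$ in the $1$-norm.*

*Proof.* The function $f^*$ is $1$-Lipschitz in each coordinate. Along a row of cubes in direction $i$, the $i$-th summands telescope to at most $2d$ increments, each of size at most $d\rho$. A row has $2/\rho$ cubes, which gives the first statement.

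The convex function $f^*-\ell_D$ is nonnegative, and its values at the points $c_D\pm d\rho e_i$ sum to $\Delta_D$. It is therefore at most $\Delta_D$ on their convex hull, which contains $c_D+\rho B$. It follows that its subgradients on $D=c_D+\frac\rho2B$ have $1$-norm at most $2\Delta_D/\rho$. Every minimizer for $c$ is a subgradient of $f^*$ at $c$, so the last statement follows. ∎

**Theorem 9.** *For every $f\in C(B)$, there is a function $G\le f$ of cost $O(\epsilon^{-(d-1)/2})$ such that the mean of $G^*-f^*$ is at most $\epsilon$.*

*Proof.* Write $x=(x_1,x')$. For each vertex $s$ of the $\rho$-grid on $[-1,1]^{d-1}$, put $\varphi_s(x_1)=\min_{x'}\{f(x_1,x')-s\cdot x'\}$. Define

$$G(x)=\max_s\big\{e_{[-1,1]}\varphi_s(x_1)+s\cdot x'\big\}.$$

Then $G\le f$, and $G$ has cost $O(\rho^{-(d-1)})$. For $c=(c_1,s)$,

$$G^*(c)\le\max_{x_1}\{c_1x_1-e_{[-1,1]}\varphi_s(x_1)\}=\max_{x_1}\{c_1x_1-\varphi_s(x_1)\}=f^*(c).$$

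So the convex function $G^*-\ell_D$ is at most $\Delta_D$ at the vertices of $D$, and hence on all of $D$. Thus $G^*-f^*\le\Delta_D$ on $D$. Apply Lemma 8 with $\rho=\Theta(\sqrt\epsilon)$. ∎

### 4.2 Storing Many Coefficients in One Envelope

A function of smoothness $r$ is described to accuracy $\epsilon$ by $O(\epsilon^{-d/r})$ Taylor coefficients. To match Theorem 7, we store about $\epsilon^{-1/2}$ of them in each univariate function. The next lemma shows that a convex program can read such a table exactly, at the price of a quadratic term. All functions in this subsection are restricted to $B$.

**Lemma 10.** *Let $n\ge M\ge1$ and $|\kappa_i|\le n$. Let $\pi_i,g\in C^2(\mathbb R)$ satisfy $|\pi_i^{(k)}|\le nM^{k-1}$ for $k=0,1,2$, and $|g'|,|g''|\le a$. Then*

$$g\Big(\kappa\cdot x+\sum_i\pi_i(x_i)\Big)+5dan^2|x|^2$$

*has cost $O(1)$.*

*Proof.* Put $b=da$ and $u=\kappa\cdot x+\sum_iv_i$, and consider

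$$W(x,v)=g(u)+b\big(n^2|x|^2+|v|^2\big).$$

Since $u^2\le2d(n^2|x|^2+|v|^2)$, this is the convex function $g(u)+\frac a2u^2$ plus a convex quadratic. So $W$ has cost $O(1)$. On the box $|v_i|\le n/M$, it is $\Lambda$-Lipschitz in each $v_i$, with $\Lambda=3bn/M$.

Let $\beta_i(s)=4bn^2s^2-b\pi_i(s)^2$. Both functions $\beta_i\pm\Lambda\pi_i$ have second derivative at least $(8-4-3)bn^2\ge0$. Hence

$$\beta_i(x_i)+\Lambda|v_i-\pi_i(x_i)|=\max_\pm\big\{(\beta_i\pm\Lambda\pi_i)(x_i)\mp\Lambda v_i\big\}$$

has cost $O(1)$. Add these $d$ functions to $W$ and minimize over the box. By the Lipschitz bound, the minimum is attained at $v_i=\pi_i(x_i)$. Its value is the function in the statement. ∎

**Lemma 11.** *Let $M$ and $m$ be powers of two with $1\le m\le M^{d-1}$, and let $K\ge1$ be an integer. Let $h$ be a trigonometric polynomial as in (T6), with $|h|\le A$. Then $h+C_2A(mM)^2|x|^2$ is uniformly within $O(A2^{-K})$ of a continuous function of cost $O(K^{d+1}M^{d-1}/m)$. Here $C_2$ depends only on $d$.*

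*Proof.* **Blocks.** Fix a shift $\theta\in\{0,\frac12\}^d$ and put $y=Mx-\theta$. For $\nu\in\mathbb Z^d$, write $\zeta=y-\nu$. The *cell* $\nu$ is the set $|\zeta|_\infty\le\frac13$, and its *core* is the set $|\zeta|_\infty\le\frac14$. As $\theta$ varies, the cores with $|\nu|_\infty\le M$ cover $B$.

Choose powers of two $b_i\le M$ with $b_1\cdots b_{d-1}=m$ and $b_d=M$. Cover the indices $|\nu|_\infty\le M$ by $O(M^{d-1}/m)$ *blocks* $Z_1\times\dots\times Z_d$, where $Z_i$ consists of $b_i$ consecutive integers. Put $m_i=b_1\cdots b_{i-1}\le m$. The integer $\iota(\nu)=\sum_im_i\nu_i$ is injective on each block. Fix one block.

**Local expansions.** By (T6), the degree-$k$ part of the Taylor series of $h$ in $\zeta$ has coefficients of total absolute value at most $A(2d)^k/k!$. Truncating at degree $K$ gives error $O(A2^{-K})$ on the cell.

Let $\Omega_k=\{\omega\in\frac1k\mathbb Z^d:|\omega|_1\le1\}$ and $\Omega_0=\{0\}$. The polarization identity

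$$\zeta_{i_1}\cdots\zeta_{i_k}=\frac{k^k}{2^kk!}\sum_{\sigma\in\{\pm1\}^k}\sigma_1\cdots\sigma_k\Big(\frac1k\sum_l\sigma_l\zeta_{i_l}\Big)^k$$

writes the truncation as

$$\sum_{k\le K}\sum_{\omega\in\Omega_k}\alpha_{k,\omega,\nu}(\omega\cdot\zeta)^k,\qquad|\alpha_{k,\omega,\nu}|\le A_k:=A\frac{(2de)^k}{k!}.\tag{6}$$

There are $O(K^{d+1})$ pairs $(k,\omega)$, and $\sum_k|\Omega_k|A_k=O(A)$.

**Tables.** Fix a smooth $1$-periodic function $\varpi$ with $\varpi(s)=s$ for $|s|\le\frac13$. Define

$$u_\omega(x)=\sum_i\big[m_iy_i+(\omega_i-m_i)\varpi(y_i)\big].$$

On cell $\nu$, this equals $\iota(\nu)+\omega\cdot\zeta$, with $|\omega\cdot\zeta|\le\frac13$. Fix a smooth $\psi$ supported in $(-\frac12,\frac12)$ and equal to $1$ on $[-\frac13,\frac13]$. Put

$$g_{k,\omega}(u)=\sum_{\nu\text{ in the block}}\alpha_{k,\omega,\nu}\,(u-\iota(\nu))^k\,\psi(u-\iota(\nu)),\qquad T(x)=\sum_{k,\omega}g_{k,\omega}(u_\omega(x)).$$

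The terms of $g_{k,\omega}$ have disjoint supports, so $g_{k,\omega}$ and its first two derivatives are $O(A_k)$. Hence $|T|=O(A)$ everywhere, and $T$ equals (6) on each cell of the block. Lemma 10 applies to every term of $T$, with $n=O(mM)$.

**Removing the other cells.** Fix a smooth $\chi$ with values in $[0,1]$, supported in $[-\frac13,\frac13]$ and equal to $1$ on $[-\frac14,\frac14]$. Define

$$P(x)=CA\sum_i\Big(1-\sum_{l\in Z_i}\chi(y_i-l)\Big).$$

This function is nonnegative, vanishes on the cores of the block, and is at least $CA$ outside its cells. For large $C$, we obtain $T-P\le h+O(A2^{-K})$ everywhere, and $T-P\ge h-O(A2^{-K})$ on the cores of the block.

The function $P$ is separable, with second derivatives $O(AM^2)$. Together with Lemma 10, this shows that $T-P+C_2A(mM)^2|x|^2$ has cost $O(K^{d+1})$, with the same $C_2$ for every block. Take the maximum over all blocks and shifts. ∎

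Put $\Gamma_r(\epsilon)=\epsilon^{-(d/r-1/2)}$ for $r<2d$, and $\Gamma_r(\epsilon)=\log^{d+3}(1/\epsilon)$ for $r\ge2d$.

**Lemma 12.** *For $r>2$ there is $\eta_0>0$ with the following property. If $h$ is $4$-periodic, $\|h\|_{C^r}\le\eta_0$ and $0<\epsilon\le\frac12$, then $\frac12|x|^2+h$ is uniformly within $\epsilon$ of a continuous function of cost $O(\Gamma_r(\epsilon))$.*

*Proof.* Let $J$ be the least integer with $2^{-Jr}\le\epsilon$. Differences of successive approximants in (T6) give $h=\sum_{j=0}^Jh_j+O(\eta_0\epsilon)$, where $h_j$ has degree at most $2^j$ and $|h_j|\le C\eta_02^{-jr}$.

Put $k_j=J-j+1$. Apply Lemma 11 to $h_j$ with $M=2^j$ and $K=\lceil(r+1)k_j\rceil$. Take $m$ to be the largest power of two not exceeding

$$\min\big\{2^{j(d-1)},\ \max\{1,\,2^{j(r/2-1)}/k_j\}\big\}.$$

The errors sum to $O(\eta_0\epsilon)$. The coefficients of $|x|^2$ sum to at most

$$C\eta_0\sum_j\big(2^{-j(r-2)}+k_j^{-2}\big)=O(\eta_0).$$

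For small $\eta_0$, the total error is at most $\epsilon$ and the total coefficient is at most $\frac12$. Add the functions given by Lemma 11 and the remaining multiple of $|x|^2$. The cost is at most

$$C\sum_{j=0}^Jk_j^{d+2}\,2^{j(d-r/2)_+}.$$

This is $O(2^{J(d-r/2)})$ if $r<2d$, and $O(J^{d+3})$ otherwise. ∎

### 4.3 Smooth Nonconvex Functions

For most objectives, a smooth function is close to a positive definite quadratic near its minimizer, within the face of $B$ containing that minimizer. We make this uniform over $\mathcal F_r$ and apply Lemma 12 locally.

**Theorem 13.** *Let $r>2$, $0<p<1$ and $f\in\mathcal F_r$. For small $\epsilon$, there is a function $G\le f$ of cost $O(\Gamma_r(\epsilon))$ such that $G^*-f^*\le\epsilon$ for at least a fraction $p$ of objectives.*

*Proof.* Put $\delta=1-p$, $\tau=\delta/(4d(d+1))$ and $\gamma=\min\{1,r-2\}$. Use the cubes of Section 4.1, and put $R=8d^3\rho/\delta$. The side $\rho$ will be a small constant, independent of $f$ and $\epsilon$.

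**Step 1: discarding degenerate objectives.** Call $c$ *degenerate* for the facet $x_i=-1$ if it has a minimizer $y$ with $y_i\le-1+\tau$ and $\partial_if(y)-c_i\le\tau$. Define degeneracy for the facet $x_i=1$ symmetrically. These are closed conditions on $c$.

Suppose $c$ and $c+se_i$, with $s>0$, are both degenerate for $x_i=-1$, with minimizers $y$ and $y'$. Testing the point $y+2\tau e_i$ gives

$$f^*(c+se_i)\ge f^*(c)+s(y_i+2\tau)-2\tau^2-2d\tau^2.$$

On the other hand, $f^*(c+se_i)\le f^*(c)+sy'_i\le f^*(c)+s(y_i+\tau)$. Hence $s\le2(d+1)\tau$. By Fubini's theorem, at most a fraction $2d(d+1)\tau=\delta/2$ of objectives are degenerate for some facet.

Call a cube $D$ *good* if it contains a nondegenerate objective and $\Delta_D\le2d^3\rho^2/\delta$. By Lemma 8 and Markov's inequality, the good cubes cover at least a fraction $p$ of objectives. The minimizers for the objectives of a good cube are within $R$ of one another in the $1$-norm.

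**Step 2: the local model.** Fix a good cube $D$, a nondegenerate $c^0\in D$ and a minimizer $y$ for $c^0$. Let $I=\{i:|y_i|<1-\tau\}$, and take $\rho$ so small that $dR+\rho<\tau$.

Let $y'$ be a minimizer for any $c\in D$. If $y_i\le-1+\tau$, then $\partial_if(y')-c_i>\tau-dR-\rho>0$, so $y'_i=-1$. Likewise, $y_i\ge1-\tau$ forces $y'_i=1$. This applies to $y$ itself as well. Thus all these minimizers lie in

$$B_D=\{y+R\xi:\ |\xi_i|\le1\text{ for }i\in I,\ \xi_i=0\text{ for }i\notin I\}.$$

Their coordinates in $I$ are interior, so $c_I=\nabla_If(y')$.

Let $H\succeq0$ be the Hessian of $f$ at $y$ in the coordinates $I$. Then

$$c_I-c^0_I=H(y'-y)_I+O(R^{1+\gamma}).$$

For a unit eigenvector $v$ of $H$ with eigenvalue $\lambda$, choose $c\in D$ with $|v\cdot(c_I-c^0_I)|\ge\rho/2$. This gives $\rho/2\le\lambda R+O(R^{1+\gamma})$. For small $\rho$, we conclude that $H$ has all eigenvalues at least $\mu:=\rho/(4R)=\delta/(32d^3)$.

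Consequently, for $\xi\in[-2,2]^I$,

$$f(y+R\xi)=q(\xi)+\mu R^2\big(\tfrac12|\xi|^2+h(\xi)\big),$$

where $q$ is a convex quadratic and $\|h\|_{C^r}=O(R^\gamma)$. Regard $h$ as a function on $[-2,2]^d$, multiply it by a fixed cutoff equal to $1$ on $B$, and extend it periodically. For small $\rho$, Lemma 12 applies. After setting $\xi_i=0$ for $i\notin I$ and subtracting a constant, we obtain a continuous convex function $F$ on $B_D$, of cost $O(\Gamma_r(\epsilon))$, with $f-\epsilon\le F\le f$.

**Step 3: a global underestimator.** Define

$$G_D(x)=\min_{x'\in B_D}\Big\{F(x')+\max_{c\in D}c\cdot(x-x')\Big\}.$$

The inner maximum is a separable convex function of $x-x'$, so $G_D$ has cost $O(\Gamma_r(\epsilon))$. By the minimax theorem,

$$G_D(x)=\max_{c\in D}\Big\{c\cdot x-\max_{x'\in B_D}\big(c\cdot x'-F(x')\big)\Big\}.$$

Since $B_D$ contains the minimizers for every $c\in D$, the last inner maximum lies between $f^*(c)$ and $f^*(c)+\epsilon$. Hence $G_D\le f$ on $B$, and $G_D^*\le f^*+\epsilon$ on $D$. Let $G$ be the maximum of $G_D$ over the $O(1)$ good cubes. ∎

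*Proof of Theorem 1.* Theorem 7 gives the lower bound in (b), and its case $r=2$ gives the lower bound in (a). Theorem 9 gives the upper bound in (a), and hence in (b) for $r=2$. Markov's inequality transfers the lower bound in (a) to the mean gap, and the upper bound to a fraction $p$ of objectives. Theorem 13 gives the remaining upper bounds. Lemma 2(b) converts each construction into a four-layer network of the stated kind. ∎

## 5 Conclusions

A KAN of fixed size represents every continuous function, but its envelope relaxation does not share this property. With $S$ edges, the best mean gap that can be guaranteed for all continuous functions is $\Theta(S^{-2/(d-1)})$. Higher polynomial degree, greater depth and bounds tightening cannot improve this order. Smoothness can: for a fixed fraction of objectives, the size exponent falls to $d/r-\frac12$ and vanishes at $r=2d$.

These results concern the number of edges in fixed dimension. They do not bound the degrees of the polynomial edges or the time needed to find the reformulation, and the hard functions are obtained by counting. The lower bounds also hold when every objective must have a small gap, but the upper bounds are proved only for $p<1$ and, in Theorem 1(a), for the mean. Whether Theorem 1(a) holds at $p=1$ remains open.
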